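# A Short Proof of the Functional Limit Theorem for ROC Curves with an Estimated Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu and Lieli (2021) give a uniform influence function representation, and a Gaussian limit, for an empirical ROC curve whose predictive index is fitted on the evaluation sample. This paper provides a short, self-contained proof. Each point of the sample curve is matched with the point of the population curve that has the same cutoff. Two inequalities and one identity then yield a pathwise bound that delivers the representation and stochastic equicontinuity together. The argument needs no uniform consistency of sample quantiles, no Hadamard differentiability and no functional delta method. It also dispenses with the lower bounds on the index density and the likelihood ratio. Two examples show how the theorem must be read at the ends of its interval.

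*Keywords:* ROC curve, estimated index, influence function, weak convergence

*JEL codes:* C25, C46, C52

## 1 Introduction

A binary classifier is often built by fitting a scalar index and predicting a positive outcome when the index exceeds a cutoff. The receiver operating characteristic (ROC) curve records the true and false positive rates that result as the cutoff moves. When one sample is used both to fit the index and to draw the curve, the error in the fitted coefficients affects the curve at first order. The main theorem of Hsu and Lieli (2021, Proposition 6; henceforth HL) describes this effect uniformly along the curve.

Most of the work in HL's proof goes into the estimated cutoff. They show that it is uniformly consistent, using the Glivenko–Cantelli theorem and a quantile lemma whose proof is omitted. They then linearize it through the Hadamard derivative of the inverse map and the functional delta method. Five remainder processes have to be controlled, and equicontinuity is treated afterwards.

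The main contribution of this paper is a proof in which the error of the cutoff never appears. The two inequalities that define the sample cutoff trap the horizontal distance between matching points of the two curves. The vertical distance is a fixed-cutoff error, and the slope of the population curve converts one into the other. The only probability theorems imported are the law of large numbers, the multivariate central limit theorem, Slutsky's lemma and the usual criterion for weak convergence of processes.

A second contribution is that fewer assumptions are needed. The density of the index among negative outcomes need not be continuous or bounded away from zero, and the likelihood ratio may vanish.

Two points of interpretation should be stated at the outset. I follow HL in placing cutoffs in the support of the index among negative outcomes. I also read continuity of the likelihood ratio over an interval as continuity at every point of that interval, endpoints included. Section 4 shows that the theorem is false in general if either convention is dropped, and gives conditions under which each can be dropped.

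The argument has classical antecedents. Limit theory for directly observed scores is due to Aly, Csörgő and Horváth (1987) and Hsieh and Turnbull (1996). Beare and Kaji (2026) characterize convergence in $L^1$, using the delta method for the inverse and composition maps. Gao et al. (2023) obtain an expansion of HL's form for estimated phenotyping scores.

Closest in method are Pyke and Shorack (1968) and, following them, Koopmeiners and Feng (2011). They measure the error of a sample quantile of observed data on the probability scale, and I borrow that idea. Trapping an inverse between its defining inequalities is also standard; see Vervaat (1972) and van der Vaart and Wellner (1996, Lemma 3.9.23). The fixed-cutoff expansion is HL's and is proved again here. What I add is the reduction of the whole theorem to one pathwise bound, which needs no preliminary consistency step and allows fitted index values to be tied or to leave the limiting support.

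Section 2 gives the framework and Section 3 the main argument. Section 4 deals with endpoints, and Section 5 concludes. The Appendix completes the proofs.

## 2 Binary predictions from an estimated index

### 2.1 Positive prediction rates and technical assumptions

Let $Y\in\{0,1\}$ be an outcome, $X$ a vector of predictors and $G(X,\beta)$ a real-valued index with $\beta\in\mathcal B\subset\mathbb R^p$. For $j=0,1$, let $\pi_j=P(Y=j)>0$ and let $n_j$ count the observations with $Y_i=j$. The false ($j=0$) and true ($j=1$) positive rates and their sample versions are

$$
S_j(c,\beta)=P[G(X,\beta)>c\mid Y=j],\qquad 
\hat S_j(c,\beta)=\frac1{n_j}\sum_{i:\,Y_i=j}1[G(X_i,\beta)>c].
$$

The event $n_0n_1=0$ has vanishing probability and is ignored. Probabilities are outer probabilities where necessary.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and
$$\omega(V,h)=\sup_{|x-x'|\le h}|V(x)-V(x')|.$$
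Processes $V_n$ are *stochastically equicontinuous* if $\lim_{h\downarrow0}\limsup_nP[\omega(V_n,h)>\epsilon]=0$ for all $\epsilon>0$. Equivalently, $\omega(V_n,h_n)\to_p0$ whenever $h_n\to0$. Random $h_n\to_p0$ are then allowed too, because
$$P[\omega(V_n,h_n)>\epsilon]\le P[\omega(V_n,h)>\epsilon]+P[h_n>h].$$

**Assumption 1.** The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)$.

**Assumption 2.** For an interior point $\beta^*$ of $\mathcal B$, the estimator $\hat\beta\in\mathcal B$ satisfies
$$\sqrt n(\hat\beta-\beta^*)=\xi_n+o_p(1),\qquad \xi_n=n^{-1/2}\sum_{i=1}^n\psi_\beta(Y_i,X_i),$$
where $E\psi_\beta=0$ and $E|\psi_\beta|^2<\infty$.

**Assumption 3.** The processes $\nu_j(c,\beta)=\sqrt n[\hat S_j(c,\beta)-S_j(c,\beta)]$, $j=0,1$, are stochastically equicontinuous on $\mathbb R\times\mathcal B$.

**Assumption 4.** Given $Y=j$, the index $G(X,\beta^*)$ has a density $f_j$ and compact support $[a_j,b_j]$. On $I=[a_0,b_0]$ one has $f_1=\lambda f_0$, where the Borel function $\lambda:I\to[0,\infty)$ is continuous at every point of a closed interval $C\subseteq I$.

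**Assumption 5.** For $j=0,1$, the row vector $\nabla_\beta S_j(c,\beta)$ exists and is continuous on $[a_j,b_j]\times N$, where $N$ is an open ball around $\beta^*$.

These conditions are implied by Assumptions 2, 3, 4, 10 and 11 of HL, respectively, which are the hypotheses of their theorem.

### 2.2 The population and sample ROC curves

Abbreviate $S_j(c)=S_j(c,\beta^*)$ and $\hat S_j(c)=\hat S_j(c,\hat\beta)$, both equal to 1 at $c=-\infty$. On $I$, the function $S_0$ is continuous and decreases strictly from 1 to 0. It therefore has a uniformly continuous inverse $t\mapsto c_t$ from $[0,1]$ onto $I$. Define
$$R(t)=S_1(c_t),\qquad \ell(t)=\lambda(c_t),\qquad T=S_0(C).$$
Here $R$ is the population ROC curve and $\ell$ is its slope. Indeed, $t\mapsto c_t$ carries the uniform distribution to the distribution with density $f_0$, so

$$
R(u)-R(t)=\int_{c_u}^{c_t}\lambda(c) f_0(c)\,dc=\int_t^u\ell(s)\,ds,\qquad t,u\in[0,1]. \tag{1}
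$$

Let $q_t=\inf\{c\in\mathbb R:\hat S_0(c)\le t\}$. HL (Section 4.2) take the sample cutoff to lie in $I$, so let $\hat c_t=\max\{a_0,\min\{q_t,b_0\}\}$. The sample ROC curve is $\hat R(t)=\hat S_1(\hat c_t)$. The unrestricted version $\hat S_1(q_t)$ is covered in Section 4.

## 3 Uniform asymptotics: a direct argument

### 3.1 Fixed cutoffs

The values $S_j(a_j,\beta^*)=1$ and $S_j(b_j,\beta^*)=0$ are extreme for a probability, so $g_j(c)=\nabla_\beta S_j(c,\beta^*)$ vanishes at $a_j$ and $b_j$. Extended by zero outside $[a_j,b_j]$, it is bounded and uniformly continuous on $\mathbb R$. The influence functions of the two rates, called $\psi_{FP}$ and $\psi_{TP}$ by HL, are

$$
\psi_j(y,x,c)=\frac{1[y=j]}{\pi_j}\big\{1[G(x,\beta^*)>c]-S_j(c)\big\}+g_j(c)\psi_\beta(y,x).
$$

Suppressing dependence on $n$, put

$$
Z_j(c)=\sqrt n[\hat S_j(c)-S_j(c)],\qquad 
V_j(c)=\frac1{\sqrt n}\sum_{i=1}^n\psi_j(Y_i,X_i,c),\qquad 
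e_j=\|Z_j-V_j\|_\infty .
$$

**Lemma 1.** *Under Assumptions 1–5, for $j=0,1$:*

*(i) $V_j$ vanishes outside $(a_j,b_j)$ almost surely, is stochastically equicontinuous, and has $\|V_j\|_\infty=O_p(1)$;*

*(ii) $e_j=o_p(1)$.*

### 3.2 Matching points on the two curves

Fix $t\in T$ and let $u=S_0(q_t)$, so that $\hat c_t=c_u$. The points $(t,\hat R(t))$ and $(u,R(u))$ thus share a cutoff. Their scaled horizontal and vertical differences are
$$A_0=\sqrt n\,(t-u),\qquad A_1=\sqrt n\,[\hat R(t)-R(u)]=Z_1(c_u).$$

If $t=1$, then $u=1$ and $A_0=0$. If $t<1$, then $q_t$ is finite, and its definition and the right continuity of $\hat S_0$ give $\hat S_0(q_t)\le t\le\hat S_0(q_t-)$. Subtracting $u=S_0(q_t)=S_0(q_t-)$ yields

$$
Z_0(q_t)\le A_0\le Z_0(q_t-). \tag{2}
$$

Moreover, (1) gives the exact identity

$$
\sqrt n\,[\hat R(t)-R(t)]=A_1-\ell(t)A_0+\sqrt n\int_t^u[\ell(s)-\ell(t)]\,ds. \tag{3}
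$$

Displays (2) and (3) carry the proof. By (2), $u$ is within $O_p(n^{-1/2})$ of $t$. Hence each $A_j$ is close to $W_j(t):=V_j(c_t)$, and the last term of (3) is negligible.

To make this precise, regard $W_j$ as a process on $[0,1]$ and define $\Psi_n=W_1-\ell W_0$ on $T$. Let $L=\max_T\ell$ and $M=\|V_0\|_\infty+e_0$, and set

$$
\kappa(h)=\sup\{|\ell(s)-\ell(t)|:\ t\in T,\ s\in[0,1],\ |s-t|\le h\},
$$
$$
\rho_n(h)=\omega(W_1,h)+L\,\omega(W_0,h)+M\kappa(h).
$$

**Lemma 2.** *Under Assumptions 1–5, almost surely,*

$$
\sup_{t\in T}\big|\sqrt n[\hat R(t)-R(t)]-\Psi_n(t)\big|\le e_1+Le_0+\rho_n(h)\quad\text{for all } h>M/\sqrt n, \tag{4}
$$
$$
\omega(\Psi_n,h)\le\rho_n(h)\quad\text{for all } h>0. \tag{5}
$$

### 3.3 The functional limit theorem

The two lemmas give HL's Proposition 6.

**Proposition 1.** *Let Assumptions 1–5 hold, and define*
$$\psi_R(y,x,t)=\psi_1(y,x,c_t)-\lambda(c_t)\psi_0(y,x,c_t),$$
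*so that $\Psi_n(t)=n^{-1/2}\sum_{i=1}^n\psi_R(Y_i,X_i,t)$. Then:*

*(i) $\sup_{t\in T}\big|\sqrt n[\hat R(t)-R(t)]-\Psi_n(t)\big|=o_p(1)$;*

*(ii) $\Psi_n$ is stochastically equicontinuous on $T$;*

*(iii) $\sqrt n(\hat R-R)$ converges weakly, in the space of bounded functions on $T$ with the supremum norm, to a centered Gaussian process with covariance kernel $E[\psi_R(Y,X,t_1)\psi_R(Y,X,t_2)]$.*

**Remarks**

1. Under Assumption 4 the cutoff need not be root-$n$ consistent. Suppose $G$ does not depend on $\beta$ and $f_0=f_1$ vanishes quadratically at $b_0$. Then $\hat c_0-c_0$ is of order $n^{-1/3}$, yet the proposition applies with $T=[0,1]$. HL accommodate vanishing densities by transforming the index. That step is unnecessary here.

2. Independence enters parts (i) and (ii) only through $n_j/n\to_p\pi_j$ and $\xi_n=O_p(1)$. These parts therefore hold for stationary data with those two properties under Assumptions 2–5, in line with a conjecture in HL's introduction.

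## 4 Uniform asymptotics: the ends of the interval

The two conventions mentioned in Section 1 can be relaxed as follows.

**Proposition 2.** *(i) Let Assumptions 1–5 hold. Suppose that $b_1\le b_0$ if $0\in T$, and that $a_1\ge a_0$ if $1\in T$. Then Proposition 1 also holds with $\tilde R(t)=\hat S_1(q_t)$ in place of $\hat R(t)$. In particular, it does so whenever $T\subset(0,1)$.*

*(ii) Proposition 1 remains valid when only the restriction of $\lambda$ to $C$ is continuous, provided that $R$, as a function on $[0,1]$, has derivative $\ell(v)$ at each endpoint $v$ of $T$.*

Neither proviso can be removed. In both examples below, $\pi_0=\pi_1=1/2$, $\mathcal B=[-1,1]$, and $\hat\beta=n^{-1}\sum_iY_i-1/2$ is the least squares estimator of $\beta^*=0$. Both also satisfy HL's continuity and lower bound on $f_0$, and their lower bound on $\lambda$.

**Example 1 (a kink).** Let $G(X,\beta)=X$, with $X$ uniform on $[0,1]$ given $Y=0$ and uniform on $[1/2,1]$ given $Y=1$. Assumption 3 follows from Donsker's theorem, and the gradients are zero. The restriction of $\lambda$ to $C=[1/2,1]$ is the constant 2. Here $T=[0,1/2]$ and $R(t)=\min\{2t,1\}$. At $t=1/2$, part (iii) of Proposition 1 would give the limit $N(0,2)$. This is impossible, since $\hat R(1/2)\le1=R(1/2)$.

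**Example 2 (a cutoff outside the support).** Given $Y=j$, let $X=(U,D)$ be uniform on $[0,1+j]\times[0,1]$. Set
$$G(X,\beta)=U+2\cdot1[D<m],\qquad m=|\beta|^{3/2}.$$
For $c\in[0,2]$ one has $S_j(c,\beta)=m+(1-m)S_j(c)$, so Assumption 5 holds. Assumption 3 follows from the bivariate Donsker theorem, because
$$1[G\le c]=1[U\le c]-1[U\le c,\,D<m]+1[U\le c-2,\,D<m].$$
Also $\lambda=1/2$ on all of $I=[0,1]$. Take $C=[1/2,1]$, so that $0\in T$.

Now $n|\hat\beta|^{3/2}\to_p\infty$, whereas $\min\{D_i:Y_i=0\}=O_p(1/n)$. Hence $q_0$, the largest fitted index among negative outcomes, is at least 2 with probability tending to one. On that event $\tilde R(0)\le\hat S_1(2)$, which is $o_p(1)$ by Lemma 1. Since $R(0)=1/2$, the unrestricted curve is not even consistent at $t=0$.

## 5 Conclusions

Once the two positive rates have been linearized at fixed cutoffs, the limit theory of the in-sample ROC curve is a deterministic consequence of (2) and (3). A single modulus controls both the remainder and the oscillation of the linear term, and the densities of the index matter only through their ratio.

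## Appendix: Proofs of the lemmas and propositions

**Proof of Lemma 1.** (i) With $\nu_j^*=\nu_j(\cdot,\beta^*)$, the definitions give
$$V_j=\frac{n_j}{n\pi_j}\,\nu_j^*+g_j\xi_n .$$
It suffices to check the three properties for $\nu_j^*$ and for $g_j\xi_n$. The latter has them by the properties of $g_j$ in Section 3.1, since $\xi_n=O_p(1)$.

The former is stochastically equicontinuous by Assumption 3. It vanishes outside $(a_j,b_j)$, because almost surely every $G(X_i,\beta^*)$ with $Y_i=j$ lies in that interval. Consequently
$$\|\nu_j^*\|_\infty\le\lceil(b_j-a_j)/h\rceil\,\omega(\nu_j^*,h)\quad\text{for each }h>0,$$
and equicontinuity gives $\|\nu_j^*\|_\infty=O_p(1)$.

(ii) With probability tending to one, $\hat\beta$ lies in a fixed closed ball $N'\subset N$ around $\beta^*$. For $c\in[a_j,b_j]$, the mean value theorem then provides $\beta_c$ between $\beta^*$ and $\hat\beta$ such that

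$$
Z_j(c)-V_j(c)=\big[\nu_j(c,\hat\beta)-\nu_j^*(c)\big]+\Big(1-\frac{n_j}{n\pi_j}\Big)\nu_j^*(c)+\big[\nabla_\beta S_j(c,\beta_c)\sqrt n(\hat\beta-\beta^*)-g_j(c)\xi_n\big].
$$

Each term is $o_p(1)$ uniformly in $c$. For the first, use Assumption 3. For the second, use the law of large numbers and $\|\nu_j^*\|_\infty=O_p(1)$. For the third, use Assumption 2 and the uniform continuity of the gradient on the compact set $[a_j,b_j]\times N'$.

Finally, $V_j=0$ outside $(a_j,b_j)$. Monotonicity of $\hat S_j$ gives $Z_j(a_j)\le Z_j(c)\le0$ for $c<a_j$, and $0\le Z_j(c)\le Z_j(b_j)$ for $c>b_j$. So the supremum of $|Z_j-V_j|$ over $\mathbb R$ equals its supremum over $[a_j,b_j]$. ∎

**Proof of Lemma 2.** Fix $t\in T$ and $h>M/\sqrt n$. By (2), or trivially if $t=1$, we have $|A_0|\le\|Z_0\|_\infty\le M$. Thus $|u-t|<h$. I claim that

$$
|A_j-W_j(t)|\le e_j+\omega(W_j,h),\qquad j=0,1. \tag{6}
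$$

For $j=1$ this holds because $A_1=Z_1(c_u)$ is within $e_1$ of $W_1(u)$. For $j=0$ and $t=1$ it holds because $A_0=0=W_0(1)$.

For $j=0$ and $t<1$, note that $V_0(c)=W_0(S_0(c))$ for all real $c$, since $V_0$ vanishes outside $(a_0,b_0)$. Every $c$ in a neighborhood of $q_t$ has $|S_0(c)-t|<h$, and hence
$$|Z_0(c)-W_0(t)|\le e_0+\omega(W_0,h).$$
Both ends of (2) obey this bound, so $A_0$ does too. This proves (6).

The last term of (3) is at most $|A_0|\kappa(h)\le M\kappa(h)$ in absolute value. Inserting (6) into (3) therefore gives (4). Inequality (5) follows from
$$\Psi_n(s)-\Psi_n(t)=[W_1(s)-W_1(t)]-\ell(t)[W_0(s)-W_0(t)]-[\ell(s)-\ell(t)]W_0(s).\qquad ∎$$

**Proof of Proposition 1.** Since $\ell$ is continuous at every point of the compact set $T$, we have $\kappa(h)\to0$ as $h\to0$. Lemma 1 gives $M=O_p(1)$. It also makes each $W_j$ stochastically equicontinuous, because $t\mapsto c_t$ is uniformly continuous. Hence $\rho_n(h_n)\to_p0$ whenever $h_n\to_p0$.

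Part (i) now follows from (4) with $h=(M+1)/\sqrt n$ and Lemma 1(ii). Part (ii) follows from (5).

For part (iii), use the following criterion (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.7): stochastically equicontinuous processes with bounded paths on a compact interval converge weakly in the supremum norm if their finite-dimensional distributions converge. Each $\psi_R(Y,X,t)$ has mean zero and finite variance. The central limit theorem and part (ii) therefore show that $\Psi_n$ converges to the stated Gaussian process. By part (i) and Slutsky's lemma, so does $\sqrt n(\hat R-R)$. ∎

**Proof of Proposition 2.** (i) The curves $\tilde R$ and $\hat R$ can differ at $t$ only if $q_t>b_0$, in which case $u=0$, or if $q_t<a_0$, in which case $u=1$. Recall that $|u-t|\le M/\sqrt n$ throughout $T$. So, outside an event of vanishing probability, the first case requires $0\in T$ and the second requires $1\in T$.

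In the first case $b_1\le b_0$, so $S_1(b_0)=V_1(b_0)=0$ and
$$0\le\hat R(t)-\tilde R(t)\le\hat S_1(b_0)\le e_1/\sqrt n.$$
In the second case $a_1\ge a_0$, and likewise
$$0\le\tilde R(t)-\hat R(t)\le1-\hat S_1(a_0)\le e_1/\sqrt n.$$
Thus $\sqrt n\sup_T|\tilde R-\hat R|=o_p(1)$.

(ii) Replace $\kappa(h)$ by
$$\omega(\ell|_T,h)+\max_v\ \sup_{s\in[0,1],\ 0<|s-v|\le h}\Big|\frac{R(s)-R(v)}{s-v}-\ell(v)\Big|,$$
where $v$ ranges over the endpoints of $T$. By hypothesis this tends to zero with $h$. If $u\notin T$, split the integral in (3) at the endpoint of $T$ nearest to $u$. Whether or not $u\in T$, the integral is then bounded in absolute value by $|u-t|\kappa(h)$. The rest of the proofs of Lemma 2 and Proposition 1 is unchanged. ∎
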